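# Resilience to Online Delays is PSPACE-hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Robust Connection Game, an adversary announces delays at the current station of a traveler. Deciding the winner for a given delay budget is PSPACE-complete. We ask whether the least budget $\kappa$ with which the adversary wins can at least be estimated. For networks with $m$ connections and every fixed $\varepsilon>0$, we show that approximating $\kappa$ within a factor of $m^{1-\varepsilon}$ is PSPACE-hard. On the other hand, we distinguish $\kappa\le x$ from $\kappa\ge 6^x$ in polynomial time. Unless FPT = AW[\*], no computable function in $2^{o(x)}$ can replace $6^x$. Our lower bounds rely on connections that the traveler catches only because they are late. Forbidding such moves can lower the least winning budget to $\log_2(\kappa+1)$, but never further. The game then remains PSPACE-complete, yet that budget can be approximated within $\sqrt m$ in polynomial time.

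**Keywords:** temporal graphs, online delays, hardness of approximation, parameterized complexity

## 1 Introduction

Company figures quoted by Depian et al. [1] show that, in April 2023, more than one in eight long-distance stops of Deutsche Bahn were off schedule by at least a quarter of an hour. Delays affect a traveler in two ways. A late train can break a connection. It can also create one, because a train that should have left is still at the platform.

Both effects occur in the Robust Connection Game [1]. Whenever the traveler reaches a station, an adversary may delay trains that leave from there, subject to a total budget. The traveler then picks a train. Depian et al. prove that it is PSPACE-complete to decide whether the traveler can be sure to arrive.

In practice nobody knows the budget exactly, and it would be enough to learn whether a journey withstands a few delays or very many. We therefore study the *resilience* $\kappa$, the least budget with which the adversary wins. The reduction in [1] is tuned to one exact budget and leaves open whether $\kappa$ can be estimated. It also depends on *lucky* moves, in which the traveler reaches a train after its scheduled departure and boards it because it is late. So how well can the resilience be estimated, and how much of it is due to luck?

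We give a polynomial-time algorithm that distinguishes $\kappa\le x$ from $\kappa\ge 6^x$ and supplies strategies for both players (see Section 3). An exponential gap turns out to be necessary. For every computable gap in $2^{o(x)}$, the task is AW[\*]-hard with parameter $x$. In particular, the game is not fixed-parameter tractable in the budget unless FPT = AW[\*], which answers a question from [1]. In terms of the number $m$ of connections, it is PSPACE-hard to distinguish $\kappa\le m^{\varepsilon}$ from $\kappa\ge m^{1-\varepsilon}$ for every fixed $0<\varepsilon<1/2$ (see Section 5). The exponent is optimal, since a finite $\kappa$ is at most $m$.

To measure the role of luck, let $\kappa^\circ$ be the resilience when lucky moves are forbidden. We prove $\kappa^\circ\le\kappa\le 2^{\kappa^\circ}-1$ and show that the upper bound is attained for every value of $\kappa^\circ$ (see Section 4). Computing $\kappa^\circ$ is still PSPACE-hard (see Section 6), but our algorithm approximates it within $\sqrt m$.

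**Related work.** Besides their hardness result, Depian et al. [1] solve the game in time $O(nm^2(m+1)^{2x})$ for $n$ stations and budget $x$. We take from them the idea of storing an assignment in delayed arcs and reading it with lucky moves. We are not aware of earlier approximation results for this game.

Füchsle et al. [2] treat delays that are all known in advance, and delays that are revealed only after boarding. They solve the first case by a minimum cut in a time-expanded graph with an on-time and a late copy of each arc. Our algorithm uses their graph repeatedly, with capacities and deleted nodes determined by earlier cuts. In a second paper they show that, for a route fixed in advance, delaying departures is equivalent to prolonging rides [3, Theorem 4]. Prolonging rides is exactly our game without lucky moves. Hence this equivalence fails exponentially in the online game.

Bellitto et al. [4] prove PSPACE-completeness of a temporal Canadian Traveller game. There, edges are cancelled, and their status is fixed at the first visit of an endpoint. Finally, the reduction in Section 6 follows the pattern of those for coverage games [5] and generalized reachability games [6], where the visited vertices encode a truth assignment.

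## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$. To *approximate* a quantity $y$ within $\alpha$ means to compute a number between $y$ and $\alpha y$. For parameterized complexity we refer to [8]. The class AW[\*] contains W[1], so FPT ≠ AW[\*] follows from FPT ≠ W[1].

**Temporal graphs.** A temporal graph $G=(V,E)$ has $m=|E|$ arcs $e=(u,v,t(e),\lambda(e))$. Here $u$ is the tail and $v$ is the head. The *label* $t(e)$ and the *traversal time* $\lambda(e)$ are positive integers. An arc departs at time $t(e)$, or at time $t(e)+\delta$ if it is delayed, and arrives $\lambda(e)$ time units later. Throughout, $t(e)$ denotes the original label. A *network* consists of $G$, two distinct vertices $s,z$, and the positive integer $\delta$.

### 2.1 The Robust Connection Game

We recall the rules from [1]. The traveler starts in $s$ at time $1$. Suppose that they are in $v\ne z$ at time $t$. First, the adversary delays any set of undelayed arcs $e$ with tail $v$ and $t(e)\ge t$. Delays are permanent, and at most $x$ arcs may be delayed in total. Then the traveler takes an arc out of $v$ that departs at time $t$ or later. The traveler wins on reaching $z$ and loses if there is no such arc. No arc can be used twice, so the game is finite.

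A move along $e$ is *punctual* if $t\le t(e)$ and *lucky* otherwise. The *punctual game* permits only punctual moves. Let $\kappa$ and $\kappa^\circ$ be the least budgets $x\ge0$ with which the adversary wins the original and the punctual game, respectively, or $\infty$ if there is none. Clearly $\kappa^\circ\le\kappa$, and finite values are at most $m$. For a function $\psi$ with $\psi(x)\ge x$ we consider the following problem.

> **$\psi$-Gap Robust Connection Game**
>
> *Input:* A network and a positive integer $x$ such that $\kappa\le x$ or $\kappa>\psi(x)$.
>
> *Question:* Is $\kappa>\psi(x)$?

For $\psi(x)=x$ this is the problem of [1].

### 2.2 Positions and routes

The two possible arrivals of an arc $e$ with head $v$ are
$$\mathrm{on}(e)=(v,\;t(e)+\lambda(e)),\qquad \mathrm{late}(e)=(v,\;t(e)+\lambda(e)+\delta).$$
These pairs and $p_0=(s,1)$ are the *positions*. For a position $p=(v,t)$ we write $\mathrm{time}(p)=t$. If $v\neq z$, then $E(p)$ is the set of arcs with tail $v$ and label at least $t$. Otherwise $E(p)=\emptyset$.

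For $D\subseteq E$, a *$D$-route* is a sequence $q_0,e_1,q_1,\dots,e_\ell,q_\ell$ with $e_i\in E(q_{i-1})$ and $q_i\in\{\mathrm{on}(e_i),\mathrm{late}(e_i)\}$, where $q_i=\mathrm{late}(e_i)$ whenever $e_i\in D$. It leads *to $z$* if $q_\ell$ is at $z$. Time strictly increases along a route.

## 3 Estimating the Resilience in Polynomial Time

The game has exponentially many states because the set of delayed arcs matters. We let the adversary play in phases and forget this set between phases. The danger is that a forgotten delay later allows a lucky move. The price of delaying an arc therefore includes the cost of starting afresh at its late arrival.

We define a value $U(p)\in\mathbb N\cup\{\infty\}$ for all positions, in order of decreasing time. Positions at $z$ have value $\infty$. The *price* of an arc is
$$\pi(e)=1+U(\mathrm{late}(e)).$$
Let $p$ be a position not at $z$, let $D$ be a set of arcs with labels at least $\mathrm{time}(p)$, and let $\theta\ge0$ be an integer. The pair $(D,\theta)$ is a *barrier* for $p$ if every $D$-route from $p$ to $z$ contains a position $q\ne p$ with $U(q)\le\theta$. We set
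$$U(p)=\min\Big\{\theta+\sum_{e\in D}\pi(e)\;:\;(D,\theta)\text{ is a barrier for }p\Big\},$$
where $\min\emptyset=\infty$. Only values of later positions occur in this definition. The values $U^\circ(p)$ are defined in the same way, except that every arc has price $1$.

**Lemma 3.1.** *The values $U$ and $U^\circ$, together with optimal barriers, can be computed in polynomial time.*

*Proof.* We treat $U$, as the proof for $U^\circ$ is the same. Fix $p$. It suffices to try $\theta=0$ and the finite values of later positions.

For each $\theta$ we build a flow network, following [2]. Its nodes are $p$, the later positions $q$ with $U(q)>\theta$, and the arcs with labels at least $\mathrm{time}(p)$. Whenever both ends are present, it has the following edges:

- $q\to e$ for $e\in E(q)$, with infinite capacity;
- $e\to\mathrm{late}(e)$, with infinite capacity;
- $e\to\mathrm{on}(e)$, with capacity $\pi(e)$.

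Delete the edges $e\to\mathrm{on}(e)$ for $e\in D$. The remaining paths from $p$ to positions at $z$ are exactly the $D$-routes that violate the barrier condition. Thus a minimum cut gives the cheapest $D$ for this $\theta$.

We compute $O(m^2)$ cuts in total. Each new position multiplies the largest finite value of $1+U$ by at most $m+1$, so all numbers have $O(m\log m)$ bits. ∎

**Lemma 3.2.** *We have $\kappa\le U(p_0)$ and $\kappa^\circ\le U^\circ(p_0)$.*

*Proof.* Suppose that $U(p_0)$ is finite. We give the adversary a purse of $U(p_0)$ coins, and each delay costs one coin.

A *phase* starts at a position $p$ with at least $U(p)$ coins in the purse. The first phase starts at $p_0$. The adversary takes an optimal barrier $(D,\theta)$ for $p$ and places $\pi(e)$ coins on each $e\in D$. At least $\theta$ coins remain in the purse. In every round of the phase, the adversary delays all arcs of $D$ that the rules allow, paying with a coin from the arc itself.

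The adversary also maintains a *shadow position*, initially $p$. The shadow is at the traveler's vertex, and its time is at most the real time. Suppose that the traveler moves along $e$.

- If the move is punctual, then $e\in E(q)$ for the shadow $q$. The shadow moves to $\mathrm{late}(e)$ if $e\in D$ and to $\mathrm{on}(e)$ otherwise. In the first case $e$ really is delayed, so the shadow is never later than the traveler. If the new shadow has value at most $\theta$, a new phase starts there.
- If the move is lucky, then $e$ was delayed earlier and the traveler is now at $\mathrm{late}(e)$. Each arc is delayed and used at most once, so $e$ still carries at least $\pi(e)-1=U(\mathrm{late}(e))$ coins. They go into the purse, and a new phase starts at $\mathrm{late}(e)$.

Phases start at positions of finite value, hence not at $z$. Within a phase the shadow follows a $D$-route, so the phase ends before the shadow can reach $z$. The adversary therefore wins with at most $U(p_0)$ delays.

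In the punctual game the second case does not occur, and one coin per arc suffices. ∎

Conversely, a large value yields a strategy for the traveler.

**Lemma 3.3.** *If $U(p_0)\ge 6^x$ or $U^\circ(p_0)>x(x+1)/2$, then the traveler wins the punctual game against budget $x$.*

*Proof.* Assume first that $U(p_0)\ge6^x$. Let $f(a,b)=3^a6^b-1$. Let $\theta(a,b)=f(a+1,b-1)$ for $b\ge1$, and let $\theta(a,0)=0$. The function $f$ is nondecreasing in $a$, and
$$f(a+j,\,b-j)\le\theta(a,b)\le f(a,b)\qquad(1\le j\le b),\tag{1}$$
$$\theta(a,b)+\sum_{i=1}^{a}\bigl(1+f(a-i,b)\bigr)\le f(a,b).\tag{2}$$
For (2), note that the sum equals $6^b(3^a-1)/2$ and that $\theta(a,b)=3^a6^b/2-1$ for $b\ge1$.

The traveler maintains a *planned position* $p$. It is at their vertex, and its time is at least the real time. Let $b$ be the remaining budget, and let $a$ be the number of delayed arcs with labels at least $\mathrm{time}(p)$. Call the situation *safe* if $U(p)>f(a,b)$. The start is safe. By (1), a safe situation remains safe after an announcement. We show that from a safe situation just after an announcement, the traveler can reach $z$ or another safe situation with one or more punctual moves. As the game is finite, this proves the claim.

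Let $e_1,\dots,e_a$ be the arcs counted by $a$, sorted by nondecreasing label. Put
$$\theta=\theta(a,b),\qquad D=\{e_i : U(\mathrm{late}(e_i))\le f(a-i,b)\}.$$
By (2), we have $\theta+\sum_{e\in D}\pi(e)\le f(a,b)<U(p)$. Hence $(D,\theta)$ is not a barrier. So there is a $D$-route from $p$ to $z$ on which every position after $p$ has value greater than $\theta$. The traveler follows it, using its positions as planned positions, until one of two events occurs.

1. The traveler traverses some $e_i\notin D$. They then take $\mathrm{late}(e_i)$ as their planned position. The labels of $e_1,\dots,e_i$ have passed, and $U(\mathrm{late}(e_i))>f(a-i,b)$. The situation is safe.
2. The adversary announces $j\ge1$ new delays when the planned position is $q\neq p$. Then $U(q)>\theta\ge f(a+j,b-j)$ by (1). The situation is safe.

Until then, each arc used is undelayed or belongs to $D$. So the real time never exceeds the planned time, and all moves are possible and punctual. If neither event occurs, the traveler reaches $z$.

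For $U^\circ$, use $f(a,b)=a+(a+1)+\dots+(a+b)$ and $D=\{e_1,\dots,e_a\}$. Then (1) still holds, and $\theta(a,b)+a=f(a,b)$ replaces (2). The first event cannot occur, and $f(0,x)=x(x+1)/2$. ∎

The routes in this proof can be found by graph search. Applying Lemma 3.3 with $x=\kappa^\circ$, and combining it with Lemmas 3.1 and 3.2, gives the result of this section.

**Theorem 3.4.** *In polynomial time we can compute values $U(p_0)$ and $U^\circ(p_0)$ with*
$$\kappa\le U(p_0)\le 6^{\kappa^\circ}-1\le 6^{\kappa}-1\qquad\text{and}\qquad \kappa^\circ\le U^\circ(p_0)\le\frac{\kappa^\circ(\kappa^\circ+1)}2 .$$
*The strategies of Lemmas 3.2 and 3.3 can be played in polynomial time. In particular, in polynomial time we can distinguish $\kappa\le x$ from $\kappa\ge6^x$, and we can approximate $\kappa^\circ$ within $\sqrt m$.*

For the last claim, note that $\kappa^\circ$ is finite exactly if $U^\circ(p_0)$ is. In that case $\kappa^\circ\le\min\{U^\circ(p_0),m\}\le\min\{(\kappa^\circ)^2,m\}\le\sqrt m\,\kappa^\circ$.

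## 4 Lucky Moves Can Increase the Resilience Exponentially

Theorem 3.4 already bounds $\kappa$ in terms of $\kappa^\circ$. An adversary that need not be efficient achieves the exact bound.

**Lemma 4.1.** *Every network satisfies $\kappa\le2^{\kappa^\circ}-1$.*

*Proof.* Let $\kappa^\circ$ be finite. A state $(p,D,b)$ of the punctual game consists of the position, the delayed arcs and the remaining budget, just before an announcement. Call it *lost* if the adversary can win from it.

In the original game, the adversary keeps an imagined lost state $(p,D,b)$ and a purse with the following properties:

1. The position $p$ is at the traveler's vertex, and its time is at most the real time.
2. Every arc of $D$ really is delayed, or its label has passed.
3. The purse holds at least $2^b-1$ coins.

It starts with $(p_0,\emptyset,\kappa^\circ)$ and $2^{\kappa^\circ}-1$ coins.

In each round, let $D'\subseteq E(p)\setminus D$ be a winning announcement in the imagined state. Put $j=|D'|$ and $b'=b-j$. The adversary delays those arcs $e\in D'$ that the rules allow. On each of them it places $2^{b'}$ coins, one of which pays for the delay. It also records with $e$ the state $(\mathrm{late}(e),D\cup D',b')$, which is lost. Since $2^j\ge j+1$, at least $2^{b'}-1$ coins remain in the purse. Property 2 holds for $D\cup D'$ from now on.

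If the traveler moves punctually along $e$, then $e\in E(p)$, and the adversary copies this move into the imagined game. The new state is lost, and Property 2 ensures Property 1. If the move along $e$ is lucky, the adversary switches to the state recorded with $e$. The coins left on $e$ restore Property 3.

No lost state is at $z$, so the traveler never arrives. ∎

### 4.1 Gates

The matching example and both reductions use the same parts. We set $\delta=1$ and give all arcs traversal time $1$. The vertices other than $z$ are arranged in a list that begins with $s$. The $i$-th vertex $v$ has $\tau(v)=4i$. The traveler is *in time* at $v$ if they are there by time $\tau(v)$.

A *link* is an arc with label $\tau(u)$ from a vertex $u$ to a later vertex. A *gate* $g$ has a vertex $u_g$ and a later vertex $v_g$. It may also have a *ladder* of length $M$. This is a path of links $w_1\to\dots\to w_M$ listed between $u_g$ and $v_g$, with one more link from $w_M$ to a specified *fallback* vertex. The gate has the following further arcs.

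| Arc | Tail | Head | Label |
|---|---|---|---|
| gate arc $e_g$ | $u_g$ | $v_g$ | $\tau(v_g)-2$ |
| express arc | $v_g$ | $z$ or a later vertex | $\tau(v_g)-1$ |
| rung, for each $i\in[M]$ | $w_i$ | $u_g$ | $\tau(v_g)-2$ |

The gate arc is always the only arc entering $v_g$. An undelayed rung reaches $u_g$ exactly when the delayed gate arc departs.

**Observation 4.2.** *The following holds against every adversary.*

- *(a) Links, gate arcs and express arcs lead to $z$ or deliver the traveler in time. A traveler who is in time can punctually take any outgoing link, gate arc or rung.*
- *(b) After an undelayed gate arc, the traveler can punctually take the express arc.*
- *(c) Let $e_g$ be delayed, and let the traveler be in time at $w_1$. Then they can force one of two outcomes: they reach $v_g$ in time, or they reach the fallback vertex in time with all $M$ rungs delayed.*

*Proof.* Parts (a) and (b) follow from the labels, since consecutive values of $\tau$ differ by $4$. For (c), the traveler walks along the ladder and takes the first rung that the adversary leaves undelayed. It arrives at time $\tau(v_g)-1$, and they board $e_g$. If there is no such rung, they continue to the fallback vertex. ∎

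We call the strategy in (c) *climbing* the ladder.

**Observation 4.3.** *Suppose that the adversary delays only gate arcs.*

- *(a) After a delayed gate arc, the traveler misses the express arc.*
- *(b) After a rung of $g$, the traveler is stuck unless $e_g$ was delayed earlier. If it was, their only move is the lucky move along $e_g$.*
- *(c) Apart from arrivals by rungs, the traveler visits vertices in list order.*

*Proof.* A delayed gate arc arrives at time $\tau(v_g)$, which gives (a). A rung arrives after the labels of all arcs out of $u_g$, which gives (b). Only rungs point backward in the list, and $v_g$ comes after the ladder, which gives (c). ∎

Our graphs have an *entry* and an *exit*, which are their first and last vertex. All copies of such graphs share the vertex $z$. When a graph is used as the whole network, $s$ is its entry.

The traveler can *extract* $y$ delays from a subgraph $H$ if, starting in time at its entry, they can force one of two outcomes. Either they reach $z$, or they reach the exit in time and at least $y$ arcs with tails in $H$ are delayed. If $H$ is the whole network, this implies $\kappa\ge y$.

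### 4.2 The doubling graph

Let $B_0$ be a single vertex. For $d\ge1$, the graph $B_d$ has two copies $B',B''$ of $B_{d-1}$, a new exit, and one gate $g$ whose express arc leads to $z$. The ladder of $g$ has length $2^d$ and falls back to the exit. The list is
$$u_g,\quad B',\quad\text{ladder},\quad v_g,\quad B'',\quad\text{exit}.$$
We add links from $u_g$ to the entry of $B'$, from the exit of $B'$ to $w_1$, from $v_g$ to the entry of $B''$, and from the exit of $B''$ to the new exit.

**Lemma 4.4.** *The network $B_d$ satisfies $\kappa\ge2^d-1$ and $\kappa^\circ\le d$.*

*Proof.* We show by induction that the traveler can extract $2^d-1$ delays. The case $d=0$ is trivial. If $e_g$ is not delayed at the first visit of $u_g$, they reach $z$ by Observation 4.2(b). Otherwise they extract $2^{d-1}-1$ delays from $B'$ and climb the ladder. If they fall back, then $2^d$ rungs are delayed. If they reach $v_g$, they extract $2^{d-1}-1$ delays from $B''$. Together with $e_g$, this makes $2^d-1$.

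In the punctual game, the adversary delays every gate arc at the first visit of its tail. By Observation 4.3, the traveler never reaches $z$, and after entering $B'$ they cannot reach $B''$. So at most $d$ delays are used, again by induction. ∎

Lemmas 4.1 and 4.4 together give the following.

**Theorem 4.5.** *Every network satisfies $\kappa^\circ\le\kappa\le2^{\kappa^\circ}-1$. For every $d\ge0$ there is a network with $\kappa^\circ=d$ and $\kappa=2^d-1$.*

## 5 Approximating the Resilience is PSPACE-hard

We now make each doubling depend on the truth of a formula. The players choose an assignment before the first copy, and it is tested between the two copies. The traveler can visit both copies only by passing the test.

We reduce from quantified binary constraint formulas
$$\Phi=Q_1y_1\cdots Q_ky_k\ \bigwedge_{j=1}^{r}R_j\bigl(y_{\rho(2j-1)},\,y_{\rho(2j)}\bigr).$$
The variables range over $[N]$, and the relations $R_j\subseteq[N]^2$ are given as tables. The map $\rho\colon[2r]\to[k]$ assigns a variable to each *occurrence*. We may assume that $r\ge1$ and that every variable occurs. As usual, $\Phi$ is true exactly if the $\exists$-player wins the game in which the variables are chosen in order. Put $c=k+2r$.

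**Lemma 5.1.** *Deciding whether $\Phi$ is true is PSPACE-hard, and it is AW[\*]-hard with parameter $c$.*

*Proof.* Deciding whether a graph satisfies a first-order sentence is PSPACE-complete, and it is AW[\*]-complete when parameterized by the length of the sentence [7, 8]. We apply a standard translation.

We may assume that the sentence is in prenex form and that the graph has at least two vertices. Two fixed vertices serve as truth values. For each subformula of the quantifier-free part, add an innermost existential variable that holds its truth value. The quantifier-free part then becomes a conjunction of conditions on at most three variables each.

Now take all triples of vertices as the domain, and let the variables so far stand for their first coordinates. Replace each condition by an innermost existential variable and at most three binary constraints. These state that its triple satisfies the condition and agrees with the variables involved. The translation takes polynomial time, and $c$ is linear in the length of the sentence. ∎

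### 5.1 Construction of the graph $H_d$

Let $H_0$ be a single vertex. For $d\ge1$, the graph $H_d$ contains two copies $H',H''$ of $H_{d-1}$, vertices $s_1,\dots,s_k$, and a new exit. Its entry is $s_1$, and $s_{k+1}$ denotes the entry of $H'$. All new ladders have length $2^d$ and fall back to the exit of $H_d$. A link *to a ladder* ends at its first vertex.

**Key gates.** For every occurrence $o\in[2r]$ and value $a\in[N]$ there is a *key gate* $g(o,a)$ with a ladder. Its express arc leads to $z$. For each $i\in[k]$ and $a\in[N]$, links join the vertices $u_{g(o,a)}$ with $\rho(o)=i$ into a path $P(i,a)$. Walking along this path forces the adversary to delay all these gate arcs, which records $y_i=a$.

**Existential variable gadget.** If $Q_i=\exists$, then for every $a$ we link $s_i$ to the start of $P(i,a)$ and its end to $s_{i+1}$.

**Universal variable gadget.** If $Q_i=\forall$, we add *choice gates* $h(i,1),\dots,h(i,N)$ with ladders. The express arc of $h(i,a)$ leads to $u_{h(i,a+1)}$ if $a<N$, and to $z$ if $a=N$. We link $s_i$ to $u_{h(i,1)}$. For every $a$ we add links

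- from $u_{h(i,a)}$ to the start of $P(i,a)$,
- from the end of $P(i,a)$ to the ladder of $h(i,a)$, and
- from $v_{h(i,a)}$ to $s_{i+1}$.

Thus the adversary must delay the arc of some choice gate $h(i,a)$. This gives the traveler just enough time for a detour through $P(i,a)$.

**Test gadget.** We link the exit of $H'$ to the ladders of all gates $g(1,a)$. For $o<2r$, we link $v_{g(o,a)}$ to the ladder of $g(o+1,b)$ if $o$ is even, or if $o=2j-1$ and $(a,b)\in R_j$. Finally, we link every $v_{g(2r,a)}$ to the entry of $H''$, and the exit of $H''$ to the exit of $H_d$.

**Order of the vertices.** The list consists of the following parts.

1. For $i=1,\dots,k$: the vertex $s_i$, followed by one block for each $a=1,\dots,N$. For existential $y_i$ the block is $P(i,a)$. For universal $y_i$ it is $u_{h(i,a)}$, then $P(i,a)$, then the ladder of $h(i,a)$, then $v_{h(i,a)}$.
2. The copy $H'$.
3. For $o=1,\dots,2r$ and each $a$: the ladder of $g(o,a)$, then $v_{g(o,a)}$.
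4. The copy $H''$, and then the exit.

This order meets the requirements of Section 4.1, and there are no multi-arcs. Outside its two copies, $H_d$ has at most $cN$ gates and $O(cN^2)$ other links. These contribute at most $q2^d$ arcs, for an integer $q=O(cN^2)$ with $q\ge c$ that does not depend on $d$. Hence, for $d\ge1$, the number of arcs of $H_d$ satisfies
$$2^d\le m\le qd\,2^d.\tag{3}$$

### 5.2 Proving hardness of approximation

**Lemma 5.2.** *If $\Phi$ is true, then $H_d$ has $\kappa\ge2^d-1$.*

*Proof.* We show by induction that the traveler can extract $2^d-1$ delays from $H_d$. The case $d=0$ is trivial. For $d\ge 1$, the goal is met if they reach $z$, or if they fall back from a ladder of length $2^d$. We describe the strategy for as long as neither happens, using Observation 4.2 throughout.

The traveler builds an assignment $a_1,\dots,a_k$ according to a winning strategy of the $\exists$-player.

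- For existential $y_i$, they choose $a_i$ by that strategy and walk through $P(i,a_i)$ to $s_{i+1}$.
- For universal $y_i$, they go to $u_{h(i,1)}$. They take gate arcs and express arcs for as long as the gate arcs are undelayed. Since they do not reach $z$, they find the arc of some $h(i,a)$ delayed. They regard $a_i=a$ as the move of the $\forall$-player. Then they walk through $P(i,a_i)$, climb the ladder of $h(i,a_i)$, and continue to $s_{i+1}$.

At every vertex of $P(i,a_i)$, an undelayed gate arc would take them to $z$. So when they reach $s_{k+1}$, the arcs of all gates $g(o,a_{\rho(o)})$ are delayed. Moreover, the assignment satisfies every constraint.

Next, the traveler extracts $2^{d-1}-1$ delays from $H'$. They then climb the ladders of $g(o,a_{\rho(o)})$ for $o=1,\dots,2r$. The links between these gates exist because the constraints are satisfied. Finally, they extract $2^{d-1}-1$ delays from $H''$ and go to the exit. The total is at least $2r+2(2^{d-1}-1)\ge2^d-1$. ∎

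**Lemma 5.3.** *If $\Phi$ is false, then $H_d$ has $\kappa\le cd$.*

*Proof.* The adversary uses the following strategy in $H_d$, and recursively in every copy that the traveler enters. It delays only gate arcs, so Observation 4.3 applies.

When the traveler passes $s_i$, a value $a_i$ is fixed. For existential $y_i$, it is given by the path $P(i,a_i)$ that the traveler enters. For universal $y_i$, it is the answer of a winning strategy of the $\forall$-player to $a_1,\dots,a_{i-1}$. These earlier values exist, because every forward arc that skips some $s_j$ ends beyond $H'$. For the same reason, a traveler who enters $H'$ has passed all of $s_1,\dots,s_k$.

The adversary delays $e_g$ when the traveler arrives in time at $u_g$ and $g$ is a key gate or one of the gates $h(i,a_i)$.

*The traveler does not reach $z$.* They miss the express arcs of all key gates and of the gates $h(i,a_i)$. In particular, they never reach a gate $h(i,a)$ with $a>a_i$. This excludes every arc into $z$.

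*At most $c$ arcs outside $H'$ and $H''$ are delayed.* We claim that for each $i$ the traveler enters at most one path $P(i,a)$, and that $a=a_i$ if they later enter $H'$. This is clear for existential $y_i$.

For universal $y_i$, suppose that they enter $P(i,a)$. Unless they get stuck or move beyond $H'$, they take a rung of $h(i,a)$ and then its gate arc. By Observation 4.3(b), this arc is delayed, so $a=a_i$. They miss the express arc and must continue to $s_{i+1}$. This proves the claim. Hence the arcs of at most $2r$ key gates and at most $k$ choice gates are delayed.

*The traveler enters at most one of $H'$ and $H''$.* Suppose that they enter $H'$. Then $a_1,\dots,a_k$ violates some constraint. By the claim, the only key gates of this level with delayed arcs have the form $g(o,a_{\rho(o)})$.

The traveler can leave $H'$ only through its exit. To get from there to $H''$, they must take a rung and then the gate arc of each of some gates $g(1,b_1),\dots,g(2r,b_{2r})$, where $(b_{2j-1},b_{2j})\in R_j$ for all $j$. By Observation 4.3(b), all these gate arcs are delayed. Thus $b_o=a_{\rho(o)}$ for all $o$, and every constraint is satisfied. This is a contradiction.

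By induction on $d$, the strategy uses at most $cd$ delays. ∎

It remains to choose $d$.

**Theorem 5.4.** *The following holds even for networks without multi-arcs in which $\delta=1$ and all traversal times are $1$.*

- *(a) For every fixed $0<\varepsilon<1/2$, it is PSPACE-hard to distinguish $\kappa\le m^\varepsilon$ from $\kappa\ge m^{1-\varepsilon}$. Hence approximating $\kappa$ within $m^{1-\varepsilon}$ is PSPACE-hard.*
- *(b) For every computable function $\psi$ with $x\le\psi(x)\le 2^{o(x)}$, the $\psi$-Gap Robust Connection Game is AW[\*]-hard with parameter $x$.*

*Proof.* (a) Let $d$ be the least positive integer with $2^{\varepsilon d}\ge2qd$. Then $2^d$ is polynomial in $q$, so $H_d$ can be built in polynomial time. If $\Phi$ is false, Lemma 5.3 and (3) give
$$\kappa\le qd\le2^{\varepsilon d}\le m^\varepsilon.$$
If $\Phi$ is true, Lemma 5.2 and (3) give
$$m^{1-\varepsilon}\le qd\,2^{(1-\varepsilon)d}\le2^{d-1}\le\kappa.$$
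Now apply Lemma 5.1. For the second statement, use the first with $\varepsilon/3$.

(b) Let $d$ be the least positive integer with $\psi(cd)<2^d-1$. It exists because $\psi(x)\le2^{o(x)}$, and it can be computed from $c$. Put $x=cd$. By Lemmas 5.2 and 5.3, the network $H_d$ has $\kappa>\psi(x)$ if $\Phi$ is true, and $\kappa\le x$ otherwise. By (3), this is a parameterized reduction from the problem of Lemma 5.1. ∎

## 6 The Punctual Game is PSPACE-complete

By Theorem 3.4, the gap of Theorem 5.4(a) cannot be obtained for $\kappa^\circ$ when $\varepsilon<1/4$, unless P = PSPACE. Exact hardness, however, does not need lucky moves.

We start from a quantified Boolean formula in conjunctive normal form. It has variables $y_1,\dots,y_k$, of which $k_\forall$ are universal, and nonempty clauses $C_1,\dots,C_r$. No gate in this section has a ladder.

**Selectors.** A *selector* with $N$ options is a sequence of gates $h_1,\dots,h_N$. The express arc of $h_a$ leads to $u_{h_{a+1}}$, or to $z$ if $a=N$. The selector is entered at $u_{h_1}$, and its $a$-th *outlet* is $v_{h_a}$.

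**Variables.** Each literal $\ell$ has a gate with vertices $u_\ell,v_\ell$ whose express arc leads to $z$. There are also vertices $s_1,\dots,s_{k+1}$. For existential $y_i$, we link $s_i$ to $u_{y_i}$ and $u_{\neg y_i}$. For universal $y_i$, we link $s_i$ to a selector with two options, whose outlets are linked to $u_{y_i}$ and $u_{\neg y_i}$, respectively. Both literal vertices are linked to $s_{i+1}$. Passing through $u_\ell$ means that $\ell$ is *false*.

**Clauses.** We link $s_{k+1}$ to a selector with $r$ options. Its $j$-th outlet $v$ has a *return arc* with label $\tau(v)$ to $u_\ell$ for each $\ell\in C_j$.

For $i=1,\dots,k$, we list $s_i$, its selector if there is one, and $u_{y_i},u_{\neg y_i}$. Then come $s_{k+1}$, the clause selector, and finally all vertices $v_\ell$. A return arc, delayed or not, reaches $u_\ell$ after the label of its outgoing link but no later than the label of its gate arc. We set $s=s_1$ and $x=k+k_\forall+1$.

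**Lemma 6.1.** *The traveler wins the punctual game against budget $x$ if and only if the formula is true.*

*Proof.* Suppose that the formula is true. The traveler takes every undelayed gate arc that they meet, followed by its express arc. In a selector, they take the first delayed gate arc and leave through its outlet. At a literal vertex with a delayed gate arc, they follow the link. They choose existential values by a winning strategy.

Unless they reach $z$ earlier, each variable and each selector costs the adversary a delay. So the budget is exhausted when they reach the outlet of some clause. They return to $u_\ell$ for a true literal $\ell$ of that clause. This vertex has not been visited, so its gate arc is undelayed, and they reach $z$.

Suppose that the formula is false. The adversary delays the gate arc of each literal $\ell$ at the first visit of $u_\ell$. In each selector it picks one option, and it delays that gate arc if the traveler gets that far. For variables, it picks according to a winning strategy of the $\forall$-player. In the last selector, it picks a falsified clause. Once the traveler has left some selector before the picked option, all further picks are arbitrary.

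This strategy keeps the traveler from $z$. It uses at most $k$ delays at literal vertices before $s_{k+1}$, at most $k_\forall+1$ in selectors, and at most one after the return arc. A total of $x+1$ would require a delay in every selector. In that case the traveler has used every picked option, so the clause is falsified. All its literal vertices have then been visited, and no further delay is needed. Thus $x$ delays suffice. ∎

A play has at most $m$ moves, so a depth-first search of the game tree uses polynomial space, as in [1]. Since evaluating quantified Boolean formulas is PSPACE-hard, we obtain our last result.

**Theorem 6.2.** *Deciding whether $\kappa^\circ>x$ is PSPACE-complete, even if $\delta=1$ and all traversal times are $1$.*

## 7 Conclusion

Unless FPT = AW[\*], a single-exponential gap in the budget is both sufficient and necessary for solving the Robust Connection Game efficiently. Three questions remain.

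First, we have not determined the best base of the exponential. Our algorithm achieves $6$. By Theorem 4.5, no method that backs its positive answers with a punctual strategy can go below $2$.

Second, can $\kappa^\circ$ be approximated within a factor much smaller than $\sqrt m$?

Finally, the adversary in our reductions announces delays long before the affected trains leave. It would be interesting to know whether the resilience becomes easier to estimate when delays can only be announced shortly before departure.
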